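# Smoothing splines of the wrong order for randomly right censored data with arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have an arbitrary distribution on $[0,1]^d$, let $Y$ be bounded and independently right censored, and let the regression function lie in a ball of the Sobolev space $W_q^p$, $2\le q\le\infty$. We ask whether the order $k$ of a smoothing spline matters once its smoothing parameter is tuned.

We prove that the best tuning gives the rate $n^{-2s/(2s+d)}$, where
$$s=\min\Big\{k,\ p,\ k\,\frac{p-d/q}{k-d/2}\Big\}.$$
This rate is optimal if and only if $p\le k\le pq/2$, so for $q=2$ the order must equal the smoothness. More generally, no kernel with a radially non-increasing spectral density is optimal on two of the classes $W_2^p$. There is, however, a single kernel for which tuning the smoothing parameter yields the optimal rate for all $p$ and $q$.

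*Key words and phrases:* arbitrary design, censored data, smoothing splines, kernel ridge regression, misspecification, rate of convergence, Kolmogorov widths.

## 1 Introduction

### 1.1 Nonparametric regression with right censored data

Let $(X,Y,C),(X_1,Y_1,C_1),\dots,(X_n,Y_n,C_n)$ be i.i.d., where $X$ is a covariate with distribution $\mu$, $Y$ a lifetime, and $C$ a censoring time. We observe $X_i$, $Z_i:=\min\{Y_i,C_i\}$ and $\delta_i:=I_{[Y_i<C_i]}$. An estimate $m_n$ of $m(x)=\mathbf E[Y\mid X=x]$ is judged by
$$\|m_n-m\|_\mu^2:=\int|m_n(x)-m(x)|^2\mu(dx).$$

Dippon and Winter (2006) fit smoothing splines to transformed data. For $m\in W_2^p$ with integer $p>d/2$, they obtain the rate $n^{-2p/(2p+d)}$ of Stone (1982) up to a logarithmic factor, for every $\mu$ on the unit cube. Their adaptive estimate selects both the smoothing parameter $\lambda$ and the order $k$ of the penalty, the latter from about $(\ln n)^2$ candidates. In practice one usually fixes the order and tunes only $\lambda$. Is the search over the order needed?

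### 1.2 Results on the choice of the penalty

For regular designs an order $k>p$ costs nothing in the rate. For Sobolev kernels and a design density bounded away from zero and infinity, see Steinwart, Hush and Scovel (2009), Fischer and Steinwart (2020), and Zhang, Li, Lu and Lin (2023). Wang and Jing (2022) treat quasi-uniform fixed designs, and Huang and Su (2021) treat penalized splines. Under conditions on the design, Lin and Reimherr (2025) reach the same conclusion for a Gaussian kernel of fixed bandwidth.

For general $\mu$, results on misspecified kernels usually assume that $m$ lies in an interpolation space between $\mathcal L_2(\mu)$ and the space of the kernel. This condition depends on $\mu$. Page and Grünewälder (2019) also give upper bounds in terms of interpolation with $\mathcal L_\infty$. Kohler, Krzyżak and Schäfer (2002) obtain adaptation for uncensored data and arbitrary design by choosing the parameters of the spline from the data. We know of no earlier determination of the rate that a given order achieves on a given Sobolev ball when the design is arbitrary.

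### 1.3 Regularity assumptions

Fix $L,B>0$ and $\gamma\in(0,1]$. Throughout, $2\le q\le\infty$, $p$ is real, and
$$\beta:=p-d/q>0.$$
For non-integer $p$, $W_q^p(\mathbb R^d)$ is the Slobodeckij space (the Hölder space if $q=\infty$). Put $G(t):=\mathbf P[C>t]$. Let $\mathcal P(p,q)$ be the class of distributions satisfying the following conditions.

**(A1)** $X\in[0,1]^d$ and $0\le Y\le L$ a.s.

**(A2)** $C\ge0$ is independent of $(X,Y)$, and $G(L)\ge\gamma$.

**(A3)** $m=L/2+g$ on $[0,1]^d$, where $g$ is continuous and $\|g\|_{W_q^p(\mathbb R^d)}\le B$.

The sums of disjointly supported bumps used in Stone's lower bound are bounded in $W_q^p$. Hence no estimate converges faster than $n^{-2p/(2p+d)}$ uniformly on $\mathcal P(p,q)$.

We write $\|\cdot\|_\infty$ for the supremum norm on the cube. The letter $c$ denotes positive constants that may change at each occurrence. They depend only on the fixed parameters and, unless we say otherwise, on the penalty.

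### 1.4 Discussion of the main results

For $k\in[d/2,\infty]$ define
$$s(k,p,q):=\min\Big\{k,\ p,\ \frac{\beta k}{k-d/2}\Big\}=\begin{cases}k,&k\le p,\\ p,&p\le k\le pq/2,\\ \beta k/(k-d/2),&k\ge pq/2.\end{cases}\tag{1.1}$$
The fraction is read as $\infty$ for $k=d/2$ and as $\beta$ for $k=\infty$.

We show that the tuned spline of order $k$ converges as if the smoothness were $s(k,p,q)$. For example, let $d=1$ and $m\in W_2^1$. The linear spline attains $n^{-2/3}$. The cubic spline attains only $n^{-4/7}$, and a fixed Gaussian kernel attains no power of $n$ better than $n^{-1/2}$.

The loss arises because one $\lambda$ must serve the whole design. A widely spread part of the design requires a large $\lambda$ to suppress noise. With that $\lambda$, a penalty of too high an order flattens a narrow peak on which another part of the design is concentrated.

This defect is shared by all kernels with radially non-increasing spectral density. It is not shared by all quadratic penalties: we construct one that adapts through $\lambda$ alone.

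### 1.5 Outline

Section 2 defines the estimates and Section 3 states the main results. Section 4 gives three results on general quadratic penalties, which are proven in Section 5. The main results are derived from them in Section 6. Appendix A treats the Kaplan–Meier transformation, and Appendix B collects deterministic lemmata.

## 2 Definition of the estimates

### 2.1 Transformation of the censored data

Let $G_n$ be the Kaplan–Meier estimate
$$G_n(t):=\prod_{u\le t}\Big(1-\frac{\#\{i:Z_i=u,\ \delta_i=0\}}{\#\{i:Z_i\ge u\}}\Big),$$
where $u$ runs through the distinct censored observations. Fix $\alpha\in\mathbb R$. Following Fan and Gijbels (1994), set
$$\hat Y_i:=(1+\alpha)\int_0^{Z_i}\frac{dt}{G_n(t)}-\alpha\frac{\delta_iZ_i}{G_n(Z_i)}\qquad(0/0:=0).$$
Define $Y_i^*$ in the same way with $G$ in place of $G_n$. Then $|Y_i^*|\le(1+2|\alpha|)L/\gamma$ and $\mathbf E[Y_i^*\mid X_i,Y_i]=Y_i$. If $C\equiv2L$, then $\hat Y_i=Y_i$, and we call the distribution *uncensored*.

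### 2.2 Penalized least squares estimates

A *quadratic penalty* is a seminorm $J$ on a space $\mathcal H$ of continuous functions on the cube, induced by a semi-inner product $\langle\cdot,\cdot\rangle_J$. We require that $1\in\mathcal H$, that $J(1)=0$, and that the following minimum is attained for all data and all $\lambda>0$:
$$\tilde m_{n,J,\lambda}\in\arg\min_{f\in\mathcal H}\Big(\frac1n\sum_{i=1}^n|f(X_i)-\hat Y_i|^2+\lambda J^2(f)\Big).$$
Any measurable choice of the minimizer is allowed. The estimate is $m_{n,J,\lambda}:=T\tilde m_{n,J,\lambda}$, where $T$ truncates to $[0,L]$.

We use two standard examples. The *smoothing spline of order* $k\in\mathbb N$, $2k>d$, has $\mathcal H=W_2^k([0,1]^d)$ and
$$J_k^2(f):=\sum_{i_1,\dots,i_k=1}^d\int_{[0,1]^d}|\partial_{i_1}\cdots\partial_{i_k}f|^2\,dx .$$
A continuous positive semidefinite kernel $\Phi$ with reproducing kernel norm $\|\cdot\|_\Phi$ gives $J_\Phi(f):=\min_{a\in\mathbb R}\|f-a\|_\Phi$. This is kernel ridge regression with an intercept.

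### 2.3 Adaptation via splitting of the sample

For $n\ge3$ we use the parameter sets of Dippon and Winter,
$$K_n:=\{\lfloor d/2\rfloor+1,\dots,\lfloor d/2\rfloor+\lfloor(\ln n)^2\rfloor\},\qquad\Lambda_n:=\{2^{-i}\ln n:i=0,\dots,n\}.$$
Split the sample into a learning part of size $n_1:=\lceil n/2\rceil$ and a testing part. Unlike those authors, we transform each part separately, which keeps the parts independent.

Given a finite set $\mathcal J$ of penalties, compute $m_{n_1,J,\lambda}$ for all $(J,\lambda)\in\mathcal J\times\Lambda_n$. Let $m_n^{\mathcal J}$ be the candidate with the smallest sum of squared residuals on the transformed testing part.

## 3 Main results

The first two theorems determine the rate of a spline of any order.

**Theorem 3.1 (Rate of convergence)** *Let $k\in\mathbb N$, $2k>d$, $s:=s(k,p,q)$ and $\lambda_n:=n^{-2k/(2s+d)}$. Then*
$$\sup_{\mathcal P(p,q)}\mathbf E\|m_{n,J_k,\lambda_n}-m\|_\mu^2\le c\,n^{-\frac{2s}{2s+d}}.$$
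*The same bound holds for $m_n^{\mathcal J}$ if $\mathcal J=\{J_k\}$ or $\mathcal J=\{J_{k'}:k'\in K_n\}$.*

**Theorem 3.2 (Lower bound)** *There are $c>0$ and $n_0$, depending only on $d,p,q,L,B$, with the following property. Let $n\ge n_0$, let $K$ be a non-empty set of integers in $(d/2,(\ln n)^3]$, and put $\bar k:=\max K$. If $s:=\max_{k\in K}s(k,p,q)<p$, then for some uncensored distribution in $\mathcal P(p,q)$,*
$$\mathbf P\Big[\inf_{k\in K,\ \lambda>0}\|m_{n,J_k,\lambda}-m\|_\mu^2\ge c\,\bar k^{-4p-3}\,n^{-\frac{2s}{2s+d}}\Big]\ge\frac12 .$$

**Remark 3.1** Take $K=\{k\}$ if $s(k,p,q)<p$, and use Stone's bound otherwise. It follows that no data-dependent $\lambda$ improves Theorem 3.1 by more than a constant factor. Thus the order $k$ is optimal exactly when $p\le k\le pq/2$. For Hölder classes the upper restriction disappears.

**Remark 3.2** The case $k=p$, $q=2$ of Theorem 3.1 gives the rate of Dippon and Winter without their logarithmic factor. It needs neither continuity of $G$ nor their integral condition (3.1).

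**Remark 3.3** Even the search over $K_n$ fails on $W_2^p$ when $p$ is not an integer. Apply Theorem 3.2 to the learning part with $K=K_n$. Up to logarithmic factors, the exact rate of the adaptive spline is then given by $s=\max_k s(k,p,2)<p$. For $d=1$ and $p=3/2$ it is $n^{-8/11}$ instead of $n^{-3/4}$. The lower bound also applies to the estimate of Dippon and Winter, which coincides with ours on uncensored data.

The distribution in Theorem 3.2 depends on $n$. For orders that are too high, a single distribution suffices.

**Theorem 3.3 (A fixed distribution)** *Let $k>pq/2$ be an integer and $s:=s(k,p,q)$. There is an uncensored distribution in $\mathcal P(p,q)$ such that for every $\epsilon>0$,*
$$\mathbf P\Big[\inf_{\lambda>0}\|m_{n,J_k,\lambda}-m\|_\mu^2\ge n^{-\frac{2s}{2s+d}-\epsilon}\Big]\to1\qquad(n\to\infty).$$

Next consider kernels
$$\Phi(x,x')=\int_{\mathbb R^d}e^{i\omega\cdot(x-x')}\kappa(|\omega|)\,d\omega,\tag{3.1}$$
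where $\kappa:(0,\infty)\to[0,\infty)$ is non-increasing and $0<\int\kappa(|\omega|)\,d\omega<\infty$. Define the *order* of $\Phi$ by
$$k(\Phi):=\sup\{t:\kappa(R)=O(R^{-2t})\text{ as }R\to\infty\}\in[d/2,\infty].$$

**Theorem 3.4 (Kernels with monotone spectral density)** *Let $\Phi$ be given by (3.1). Suppose that for some data-dependent $\hat\lambda_n$ and some $s>0$,*
$$\sup_{\mathcal P(p,q)}\mathbf E\|m_{n,J_\Phi,\hat\lambda_n}-m\|_\mu^2=O\big(n^{-\frac{2s}{2s+d}}\big).$$
*Then $s\le s(k(\Phi),p,q)$. In particular, $\Phi$ can be optimal on $\mathcal P(p,2)$, even up to logarithmic factors, only for $p=k(\Phi)$.*

**Remark 3.4** For $q=2$ and every real $k>d/2$, the bound is attained by the Matérn kernel $\kappa(R)=(1+R^2)^{-k}$; see the proof of Theorem 3.1. Infinitely smooth kernels, such as the Gaussian, have $s\le p-d/q$. We do not claim that they attain this value. The theorem does not cover tuning of a bandwidth.

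**Theorem 3.5 (Adaptation with a single penalty)** *There is a continuous positive semidefinite kernel $\Phi$ on $[0,1]^d$, depending only on $d$, such that for all $2\le q\le\infty$ and all $p>d/q$,*
$$\sup_{\mathcal P(p,q)}\mathbf E\|m_n^{\{J_\Phi\}}-m\|_\mu^2\le c\,n^{-\frac{2p}{2p+d}}.$$

**Remark 3.5** The kernel is built from the subspaces of Kashin (1977) and Garnaev and Gluskin (1984), so it is not explicit. Kolmogorov widths in the supremum norm were used to obtain distribution-free rates for least squares estimates by DeVore, Kerkyacharian, Picard and Temlyakov (2006). Theorem 3.5 carries that idea over to one fixed penalty.

## 4 Estimates with a general quadratic penalty

**Definition 4.1** Let $\mathcal N_J(t)$ be the smallest integer with the following property. For every finitely supported probability measure $\nu$ on the cube, there is a subspace $V\subset\mathcal L_2(\nu)$ of at most this dimension such that
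$$\min_{v\in V}\|f-v\|_\nu^2\le tJ^2(f)\qquad\text{for all }f\in\mathcal H.$$
Put
$$D_J(\lambda):=\int_0^1\mathcal N_J(\theta\lambda/2)\,d\theta,\qquad A_J(\lambda):=\inf_{f\in\mathcal H}\big(\|f-m\|_\infty^2+\lambda J^2(f)\big).$$

The next two results are tools of a familiar kind. The first adapts the leave-one-out argument of Forster and Warmuth (2002) and Mourtada, Vaškevičius and Zhivotovskiy (2021). For the second, compare Chapter 7 of Györfi, Kohler, Krzyżak and Walk (2002).

**Theorem 4.1 (Upper bound)** *Under (A1) and (A2),*
$$\mathbf E\|m_{n,J,\lambda}-m\|_\mu^2\le8A_J(\lambda)+c\,D_J(\lambda)/n.$$

**Theorem 4.2 (Splitting of the sample)** *Under (A1) and (A2), with $c$ independent of $\mathcal J$,*
$$\mathbf E\|m_n^{\mathcal J}-m\|_\mu^2\le6\min_{J\in\mathcal J,\ \lambda\in\Lambda_n}\mathbf E\|m_{n_1,J,\lambda}-m\|_\mu^2+c\,\frac{\ln(n|\mathcal J|)}n.$$

The lower bounds rest on a dichotomy: an estimate either follows the noise or has a small penalty.

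**Definition 4.2** Let $x_1,\dots,x_N$ be distinct points of the cube and $\rho:=N/n$. An uncensored distribution is *of type* $(n;x_1,\dots,x_N)$ if

1. $\mu$ has finite support, every atom has mass at least $(\ln n)^2/n$, and the $x_j$ have a common mass of at least $1/(2N)$;
2. $|m-L/2|\le L/4$ and $\|m-L/2\|_\mu^2\le\rho$;
3. $Y-m(X)=\pm L/4$ with equal probabilities given $X=x_j$, and $Y=m(X)$ at all other atoms.

We say that $J$ *fits* $x_1,\dots,x_N$ *at cost* $\Gamma$ if for every $\sigma\in\{-1,1\}^N$ there is $\phi\in\mathcal H$ with $\phi(x_j)=\sigma_j$ for all $j$, $\|\phi\|_\infty\le2^d$ and $J^2(\phi)\le\Gamma$.

**Theorem 4.3 (Dichotomy)** *There are $c_1,c_2,N_0>0$, depending only on $d$ and $L$, with the following property. Let $n\ge N\ge N_0$, and let the distribution be of type $(n;x_1,\dots,x_N)$. With probability at least $1/2$, simultaneously for all $\lambda,\Gamma>0$ and all $J$ that fit these points at cost $\Gamma$, the function $f=\tilde m_{n,J,\lambda}$ satisfies $\|f-m\|_\mu^2\le c_1\rho$ and*
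$$\|Tf-m\|_\mu^2\ge c_2\rho\qquad\text{or}\qquad J^2(f)\le c_1\Gamma\rho.\tag{4.1}$$

## 5 Proof of Theorems 4.1–4.3

We begin with some facts about the smoother matrix. Let $r\in\{n,n+1\}$, let $x_1,\dots,x_r$ lie in the cube, and let $f$ minimize $\sum_{i\le r}|f(x_i)-y_i|^2+n\lambda J^2(f)$. The normal equations are
$$\sum_{i\le r}(y_i-f(x_i))\phi(x_i)=n\lambda\langle f,\phi\rangle_J\qquad(\phi\in\mathcal H).\tag{5.1}$$
They show that the vector of fitted values is $Sy$ for a symmetric matrix $0\le S\le I$. They also give $n\lambda J^2(f)=y^\top S(I-S)y$, and the minimal value is $y^\top(I-S)y$. For $\mathbf m:=(m(x_i))_{i\le r}$ we have
$$\mathbf m^\top(I-S)\mathbf m\le rA_J(\lambda),\qquad\operatorname{tr}S\le D_J(\lambda).\tag{5.2}$$

The first bound follows from the formula for the minimal value. For the second, fix $\theta\in(0,1)$ and take $V$ from Definition 4.1 for the empirical measure and $t=\theta\lambda/2$. Suppose that more than $\dim V$ eigenvalues of $S$ exceed $\theta$. Then the span of their eigenvectors contains $y$ with $Sy\ne0$ and $Sy\perp V$. Its fit $f$ satisfies
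$$|Sy|^2\le\theta n\lambda J^2(f)=\theta\,y^\top S(I-S)y\le(1-\theta)|Sy|^2,$$
a contradiction. So at most $\mathcal N_J(\theta\lambda/2)$ eigenvalues exceed $\theta$. Integration over $\theta$ proves (5.2).

**Proof of Theorem 4.1.** Let $X_{n+1}$ be an independent copy of $X$, let $S$ belong to $X_1,\dots,X_{n+1}$, and let $a$ be its last row. The function $f=\tilde m_{n,J,\lambda}$ also solves the problem with $n+1$ points and responses $\hat Y_1,\dots,\hat Y_n,f(X_{n+1})$. Hence
$$(1-a_{n+1})(f-m)(X_{n+1})=((S-I)\mathbf m)_{n+1}+\sum_{i\le n}a_i(Y_i^*-m(X_i))+\sum_{i\le n}a_i(\hat Y_i-Y_i^*).$$
Given the design, both sums have second moment at most $c|a|^2$. For the first this follows from independence. For the second it follows from the Cauchy–Schwarz inequality and Lemma A.1.

We use this identity if $a_{n+1}\le1/2$. Otherwise $|Tf-m|^2\le L^2\le4L^2|a|^2$. Since $|a|^2=(S^2)_{n+1,n+1}$, exchangeability gives
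$$\mathbf E\|Tf-m\|_\mu^2\le\frac{8\,\mathbf E|(I-S)\mathbf m|^2+c\,\mathbf E\operatorname{tr}S^2}{n+1}.$$
Now apply (5.2). □

**Proof of Theorem 4.2.** Condition on the learning part. Write $\|\cdot\|_{\rm t}$ and $\langle\cdot,\cdot\rangle_{\rm t}$ for the empirical norm and inner product of the testing part. Put $\xi_i:=Y_i^*-m(X_i)$ and $e_i:=\hat Y_i-Y_i^*$.

Let $u$ be any candidate minus $m$, and let $\hat u:=m_n^{\mathcal J}-m$. The selection rule and $2|\langle u,e\rangle_{\rm t}|\le\frac12\|u\|_{\rm t}^2+2\|e\|_{\rm t}^2$ give
$$W(\hat u):=\tfrac12\|\hat u\|_{\rm t}^2-2\langle\hat u,\xi\rangle_{\rm t}\le\tfrac32\|u\|_{\rm t}^2-2\langle u,\xi\rangle_{\rm t}+4\|e\|_{\rm t}^2 .$$
By Lemma A.1, the right side has expectation at most $\frac32\|u\|_\mu^2+c/n$.

For fixed $u$, $W(u)$ is an average of bounded i.i.d. variables with mean $\frac12\|u\|_\mu^2$ and variance at most $c\|u\|_\mu^2$. Bernstein's inequality yields $\mathbf P[\frac14\|u\|_\mu^2-W(u)>t]\le e^{-nt/c}$. A union bound and integration over $t$ give
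$$\tfrac14\mathbf E\|\hat u\|_\mu^2\le\mathbf EW(\hat u)+c\ln(n|\mathcal J|)/n.$$
The assertion follows. □

For uncensored data let $\mu_n$ be the empirical distribution of the design, and let $\bar y(x)$ be the mean of the responses observed at $x$.

**Lemma 5.1** *Let $x_1,\dots,x_N$ be atoms of common mass $v\ge(\ln n)^2/n$ at which $Y-m(X)=\pm L/4$ with equal probabilities. With probability at least $1-48/N-2ne^{-(\ln n)^2/8}$, we have $\mu/2\le\mu_n\le2\mu$ at every atom of mass at least $(\ln n)^2/n$, and*
$$\sum_{j=1}^N\mu_n(\{x_j\})\,|\bar y(x_j)-m(x_j)|\ge\frac L{20}N\sqrt{v/n}.\tag{5.3}$$

**Proof.** The first claim follows from Chernoff's bounds and a union bound. Given a design that satisfies it, the summands in (5.3) are independent. Each is $L/(4n)$ times the modulus of a sum of between $nv/2$ and $2nv$ random signs. By Khintchine's inequality its mean is at least $(L/4)\sqrt{v/(6n)}$. Its variance is at most $2(L/4)^2v/n$. Apply Chebyshev's inequality. □

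We shall also use that, wherever $|m-L/2|\le L/4$,
$$|Tf-m|\ge\min\{|f-m|,L/4\},\qquad|Tf-m|\ge|f-m|-\tfrac4L|f-m|^2.\tag{5.4}$$

**Proof of Theorem 4.3.** We have $\mathbf E\|\bar y-m\|_{\mu_n}^2\le(L/4)^2\rho$. So for large $N_0$, with probability at least $1/2$, the conclusions of Lemma 5.1 hold and $\|\bar y-m\|_{\mu_n}^2\le L^2\rho/4$. We work on this event.

The function $f$ minimizes $\|f-\bar y\|_{\mu_n}^2+\lambda J^2(f)$. Comparison with the constant $L/2$ gives
$$\|f-\bar y\|_{\mu_n}^2+\lambda J^2(f)\le\|\bar y-L/2\|_{\mu_n}^2\le c\rho .$$
In particular $\|f-m\|_\mu^2\le c\rho$.

Suppose that $J^2(f)>c_1\Gamma\rho$. Choose $\phi$ as in Definition 4.2 for the signs of $\bar y(x_j)-m(x_j)$. Since $\bar y=m$ at the other atoms, (5.3) gives $\int(\bar y-m)\phi\,d\mu_n\ge L\sqrt\rho/30$. By (5.1),
$$\int(\bar y-f)\phi\,d\mu_n\le\lambda J(f)\sqrt\Gamma\le\frac{c\rho\sqrt\Gamma}{J(f)}\le c\sqrt{\rho/c_1}.$$
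For large $c_1$, subtraction yields $2^{d+1}\int|f-m|\,d\mu\ge L\sqrt\rho/60$. By (5.4),
$$\|Tf-m\|_\mu\ge2^{-d-1}L\sqrt\rho/60-c\rho.$$
Condition 1 of Definition 4.2 implies $\rho\le(\ln n)^{-2}$. Hence the first alternative in (4.1) holds if $N_0$ is large. □

## 6 Proof of the main results

**Proof of Theorem 3.1.** For $0<\lambda\le1$ we have
$$D_{J_k}(\lambda)\le c\lambda^{-d/(2k)},\qquad A_{J_k}(\lambda)\le c\lambda^{s/k}.\tag{6.1}$$
The first bound is Lemma B.1. The second is Lemma B.2 if $k>p$, and follows by taking $f=m$ if $k\le p$. Theorem 4.1 gives the first assertion. For large $n$, $k\in K_n$ and $\Lambda_n$ meets $[\lambda_n,2\lambda_n]$, so Theorem 4.2 gives the second.

Both lemmata hold for real $k$. The Matérn norm is equivalent to the $W_2^k$ norm, and $W_2^p\subset W_2^k$ for $k\le p$. The same argument therefore proves the claim in Remark 3.4. □

For the lower bounds, fix a smooth function $0\le b\le1$ with $b(0)=1$ and support in the open unit ball. Put $b_{z,h}(x):=b((x-z)/h)$. By scaling, there is $c_3\in(0,\min\{1,L/4\}]$ such that
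$$\|c_3h^\beta b_{z,h}\|_{W_q^p}\le B\qquad(0<h\le1).\tag{6.2}$$
Let $\mathcal G_M$ be the set of centres of the $M^d$ congruent subcubes of $[0,1/2]^d$. Let $e_1$ be the first unit vector and $\mathbf 1:=(1,\dots,1)$.

**Proof of Theorem 3.2.** In this proof no constant depends on $K$. Note that $\min\{d/2,\beta\}\le s<p$. For a small constant $c_4\in(0,1)$ put
$$M:=\big\lfloor(c_4\bar k^{-4p}n)^{1/(2s+d)}\big\rfloor,\qquad N:=M^d,\qquad\rho:=N/n,\qquad\bar M:=8d\bar kM.$$
Both $N$ and $n/N$ grow at least like a fixed positive power of $n$. For large $n$,
$$\rho\ge2^{-d}c_4\bar k^{-4p}n^{-\frac{2s}{2s+d}},\qquad\sqrt\rho\,\bar M^s\le\sqrt{c_4}\,(8d)^p\,\bar k^{-p}.\tag{6.3}$$
Set $h_1:=1/(16\bar k)$, $h_2:=\bar M^{-s/\beta}$ and $a_i:=c_3h_i^\beta/2$. Then $h_2\le h_1$ for large $n$. By (6.3),
$$\sqrt\rho\,\bar M^s\le\tau a_1,\qquad\sqrt\rho\le\tau a_2,\qquad\text{where }\tau=c\sqrt{c_4}.\tag{6.4}$$
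Choose $c_4$ so small that $\tau\le\min\{1/2,c_5/\sqrt{c_1}\}$, with $c_5$ from Lemma B.3.

Let $z_1:=\frac58\mathbf 1$, $z_2:=\frac78\mathbf 1$ and
$$m:=L/2+a_1b_{z_1,h_1}+a_2b_{z_2,h_2}.$$
For $i=1,2$, spread the mass $w_i:=\rho/(2a_i^2)\le1/4$ evenly over the cluster $\{z_i+jh_ie_1:|j|\le\bar k\}$. Spread the remaining mass evenly over $\mathcal G_M$. Add noise $\pm L/4$ on $\mathcal G_M$ only.

Every cluster point has mass at least $cN/(n\bar k)$. So for large $n$ the distribution is of type $(n;\mathcal G_M)$, and by (6.2) it belongs to $\mathcal P(p,q)$.

By Lemma B.3(a), $J_k$ fits $\mathcal G_M$ at cost $\bar M^{2k}$. Work on the event of Theorem 4.3, and fix $k\in K$ and $\lambda>0$. Either the error is at least $c_2\rho$, or $J_k(f)\le\sqrt{c_1\rho}\,\bar M^k$. In the latter case, $s(k,p,q)<p$ leaves two possibilities.

- If $k<p$, then $k\le s$, so $h_1^{k-d/2}\bar M^k\le\bar M^s$. Take $i=1$.
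- If $k>pq/2$, then $\beta k/(k-d/2)\le s$, so $h_2^{k-d/2}\bar M^k\le1$. Take $i=2$.

In both cases (6.4) gives $h_i^{k-d/2}J_k(f)\le c_5a_i$. Lemma B.3(b) then yields
$$\|Tf-m\|_\mu^2\ge\frac{w_i}{2\bar k+1}\Big(\frac{a_i}{4\bar k}\Big)^2\ge\frac\rho{96\bar k^3}.$$
Together with (6.3), this proves the theorem. □

**Proof of Theorem 3.3.** Choose disjoint cubes $o_l+\ell_l[0,1]^d$ in $[0,1]^d$ with $\ell_l:=1/(2l^2)$, $l\ge1$. Put
$$z_l:=o_l+\tfrac34\ell_l\mathbf 1,\qquad h_l:=\frac{\ell_l2^{-l}}{8k},\qquad a_l:=c_3\ell_lh_l^\beta,\qquad m:=\frac L2+\sum_la_lb_{z_l,h_l}.$$
Give each of the sets $o_l+\ell_l\mathcal G_{2^l}$ and $\{z_l+jh_le_1:|j|\le k\}$ the mass $3/(\pi l)^2$, spread evenly. Add noise $\pm L/4$ on the grids. Since $\sum\ell_l<1$, this distribution belongs to $\mathcal P(p,q)$.

Write $f_\lambda:=\tilde m_{n,J_k,\lambda}$. For $\lambda<\lambda'$, subtract the two equations (5.1) with $\phi=f_{\lambda'}-f_\lambda$. The Cauchy–Schwarz inequality gives
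$$\big(J_k(f_\lambda)-J_k(f_{\lambda'})\big)\big(\lambda'J_k(f_{\lambda'})-\lambda J_k(f_\lambda)\big)\ge0 .$$
Hence $J_k(f_\lambda)$ is non-increasing in $\lambda$, and $\lambda J_k(f_\lambda)$ is non-decreasing.

Let $M:=n^{1/(2s+d)}$ and $\lambda_0:=M^{-2k}$. From $n\lambda J^2(f)=y^\top S(I-S)y$, (5.2) and (6.1), we get
$$\mathbf E\,\lambda_0J_k^2(f_{\lambda_0})\le A_{J_k}(\lambda_0)+L^2D_{J_k}(\lambda_0)/n\le cM^{-2s}.$$
So $J_k(f_{\lambda_0})\le M^{k-s}\ln n$ with probability tending to one, and we assume this from now on. Fix $\eta\in(0,1)$. The symbols $\lesssim$ and $\gtrsim$ will hide powers of $\ln n$.

*The range $\lambda\ge\lambda_0$.* Choose $l$ with $2^l$ of the order of $M^{(1+\eta)s/\beta}$. Since $(k-d/2)s/\beta=k$,
$$h_l^{k-d/2}J_k(f_\lambda)\lesssim M^{-s-\eta k},\qquad a_l\gtrsim M^{-s-\eta s}.$$
As $s<k$, Lemma B.3(b) applies for large $n$. It gives $\|Tf_\lambda-m\|_\mu\gtrsim M^{-s-\eta s}$.

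*The range $\lambda\le\lambda_0$.* Choose $l$ with $2^l$ of the order of $M^{1-\eta}$, and let $x_j$ run through the $l$-th grid. Rescaling Lemma B.3(a) gives a function $\phi$ with $J_k(\phi)\lesssim M^{(1-\eta)k}$ that takes the signs of $\bar y-f_\lambda$ on this grid and vanishes at all other atoms. By (5.1),
$$\sum_j\mu_n(\{x_j\})|\bar y(x_j)-f_\lambda(x_j)|\le\lambda_0J_k(f_{\lambda_0})J_k(\phi)\lesssim M^{-s-\eta k}.$$
This remains true for $Tf_\lambda$, because $\bar y\in[0,L]$. With probability tending to one, Lemma 5.1 gives $\mu_n\le2\mu$ on the grid and
$$\sum_j\mu_n(\{x_j\})|\bar y(x_j)-m(x_j)|\gtrsim M^{-s-\eta d/2}.$$
Since $k>d/2$, we obtain $\|Tf_\lambda-m\|_\mu\gtrsim M^{-s-\eta d/2}$.

Both bounds are uniform in $\lambda$, and $\eta$ was arbitrary. □

**Proof of Theorem 3.4.** Write $k:=k(\Phi)$. Stone's bound gives $s\le p$. Fix $0<s'<s$. It suffices to show $s'\le k$ and $s'\le\beta k/(k-d/2)$.

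For $M\in\mathbb N$ put $n:=\lceil M^{2s'+d}\rceil$, $N:=M^d$ and $\rho:=N/n\in[\frac12M^{-2s'},M^{-2s'}]$. The hypothesis implies the following statement.

(∗) For each $c>0$ and all large $M$, no distribution in $\mathcal P(p,q)$ satisfies
$$\mathbf P\Big[\inf_{\lambda>0}\|m_{n,J_\Phi,\lambda}-m\|_\mu^2\ge c\rho/(\ln M)^2\Big]\ge1/2.$$

Set $R_M:=4\pi\sqrt dM$ and
$$\kappa_M:=\max\Big\{\kappa(R_M),\ \sup_{0<R\le R_M}\kappa(R)\Big(\frac R{2R_M}\Big)^{8dM}\Big\}.\tag{6.5}$$
This number is positive, and it is finite because $\kappa(R)\le cR^{-d}$. Lemma B.4 provides points $x_1,\dots,x_N\in[0,1/2]^d$ that $J_\Phi$ fits at cost $c/\kappa_M$.

In Steps 1 and 2 we specify $m$ and some noiseless atoms near $z:=\frac34\mathbf 1$. The remaining mass goes evenly to the $x_j$, with noise $\pm L/4$. For large $M$, both distributions are of type $(n;x_1,\dots,x_N)$ and belong to $\mathcal P(p,q)$. The second alternative in (4.1) then reads
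$$J_\Phi^2(f)\le c\rho/\kappa_M.\tag{6.6}$$

*Step 1: $s'\le k$.* Otherwise choose $k<t<s'$. By monotonicity of $\kappa$, we have $\kappa(R_M)\ge M^{-2t}$ for infinitely many $M$. For these $M$, let $m:=L/2+ab_{z,1/8}$ with $a:=c_38^{-\beta}$. Put mass $\rho$ on each of $z$ and $z':=z+e_1/8$.

Under (6.6), for large $M$,
$$|f(z)-f(z')|\le cJ_\Phi(f)\le cM^{t-s'}\le a/2.$$
Since $m(z)-m(z')=a$, (5.4) gives $\|Tf-m\|_\mu^2\ge\rho a^2/16$. So both alternatives in (4.1) give an error of at least $c\rho$, which contradicts (∗).

If $s'\le\beta$ or $k=d/2$, nothing remains to be shown. Assume therefore that $\nu:=s'/\beta>1$ and $k>d/2$. Put $\Psi(R):=\int_{|\omega|\ge R}\kappa(|\omega|)\,d\omega$.

*Step 2: for some $\epsilon_0>0$ and all large $M$,*
$$\Psi(M^\nu/2)>\epsilon_0\kappa_M.\tag{6.7}$$
Let $h:=M^{-\nu}$ and $r:=2dM$. We use the maximally flat filter of Herrmann (1971),
$$F(t):=\mathbf P\big[\mathrm{Bin}(2r-1,\sin^2(t/2))\ge r\big]=\sum_{|j|<2r}F_je^{ijt}.$$
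A union bound gives $0\le F(t)\le\min\{1,t^{2r}\}$, and in particular $\sum F_j=0$. From $F(t)+F(t+\pi)=1$ we get $F_0=1/2$. Since $F$ has total variation $2$ over a period, $|F_j|\le1/(1+|j|)$.

Put $z_j:=z+jhe_1$ and $\ell(f):=\sum F_jf(z_j)$. These points approach $z$ as $M\to\infty$. The reproducing property gives
$$\ell(f)^2\le J_\Phi^2(f)\int F(h\omega_1)^2\kappa(|\omega|)\,d\omega .$$
For $|\omega|\le R_M$, the integrand is at most $(2R_Mh)^{8dM}\kappa_M$ by (6.5), and $R_Mh\to0$. For $R_M<|\omega|<1/(2h)$, it is at most $2^{-8dM}\kappa_M$. The two regions have volume at most $h^{-d}$ in total. Hence
$$\ell(f)^2\le J_\Phi^2(f)\big(\Psi(M^\nu/2)+o(1)\kappa_M\big).\tag{6.8}$$

Let $m:=L/2+ab_{z,h}$ with $a:=c_3\sqrt\rho\le c_3h^\beta$. Then $\ell(m)=a/2$. Give $z_j$ the mass $1/(2H(1+|j|))$, where $H:=\sum_{|j|<2r}(1+|j|)^{-1}\le c\ln M$.

Suppose that (6.7) fails for a large $M$. If $\epsilon_0$ is small enough, (6.6) and (6.8) imply $|\ell(f)|\le a/4$. Then
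$$\int|f-m|\,d\mu\ge\frac{|\ell(f-m)|}{2H}\ge\frac a{8H}.$$
By (5.4) and $\|f-m\|_\mu^2\le c_1\rho$, we get $\|Tf-m\|_\mu\ge c\sqrt\rho/\ln M$. With (4.1) this contradicts (∗), and (6.7) follows.

*Step 3.* Fix $1<\nu'<\nu$. By (6.7) and monotonicity, $\Psi$ is everywhere positive, and
$$\kappa(R)\le c\,\Psi(R^{\nu'})\quad\text{for all large }R.\tag{6.9}$$
Consequently, for large $R$,
$$\Psi(R)\le\Psi(R^{\nu'})+cR^{\nu'd}\kappa(R)\le R^{2\nu'd}\,\Psi(R^{\nu'}).$$
Iterate this along $t_{j+1}:=t_j^{\nu'}$, starting from a large $t_0$. We obtain $\Psi(t_j)\ge\Psi(t_0)\,t_j^{-2d\nu'/(\nu'-1)}$. Hence $k<\infty$.

For $d/2<t<k$ we have $\Psi(R)=O(R^{d-2t})$. So (6.9) and the definition of $k$ give $\nu'(2t-d)\le2k$. Letting $t\uparrow k$ and $\nu'\uparrow\nu$ yields $s'/\beta\le k/(k-d/2)$. □

**Proof of Theorem 3.5.** Take the spaces $U_j$ from Lemma B.5. By John's theorem, $U_j$ has a Euclidean norm with
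$$\|f\|_\infty\le\|f\|_{(j)}\le2^{jd/2}\|f\|_\infty.$$
Its reproducing kernel $\Phi_j$ is continuous and bounded by one. Define
$$\Phi:=\sum_{j\ge1}2^{-j^3}\Phi_j.$$
Then $\|f\|_\Phi^2$ is the minimum of $\sum2^{j^3}\|f_j\|_{(j)}^2$ over all representations $f=\sum f_j$ with $f_j\in U_j$.

By the Cauchy–Schwarz inequality, every $f\in\mathcal H$ lies within uniform distance $2^{-j^3/2}J_\Phi(f)$ of $\mathbb R+U_1+\dots+U_j$. Thus $\mathcal N_{J_\Phi}(t)\le c\,2^{d(\log_2(1/t))^{1/3}}$ for $t\le1$. Subadditivity of the cube root gives
$$D_{J_\Phi}(\lambda)\le c\,2^{d(\log_2(1/\lambda))^{1/3}}\qquad(\lambda\le1).$$

Let $2^{-(j+1)^3}\le\lambda\le2\cdot2^{-(j+1)^3}$. Then $D_{J_\Phi}(\lambda)\le c2^{jd}$. The best approximation to $g$ from $U_j$ has supremum norm at most $c$. Therefore
$$A_{J_\Phi}(\lambda)\le c2^{-2jp}+c\,2^{j^3+jd-(j+1)^3}\le c2^{-2jp}.$$
Choose $2^j$ of the order of $n^{1/(2p+d)}$. For large $n$ the set $\Lambda_n$ contains such a $\lambda$. Theorems 4.1 and 4.2 complete the proof. □

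## A A result on the Kaplan–Meier transformation

The proof below is a discrete form of the martingale method of Gill (1980).

**Lemma A.1** *Under (A1) and (A2), with $c$ depending only on $L,\gamma,\alpha$,*
$$\mathbf E\Big[\sum_{i=1}^n|\hat Y_i-Y_i^*|^2\,\Big|\,(X_j,Y_j)_{j\le n}\Big]\le c.$$

**Proof.** We first record three binomial facts. Let $R'-1\sim\mathrm{Bin}(R-1,\pi)$ with $0<\pi\le1$, and put $\xi:=\pi R/R'$. For $r\ge1$ and $1\le u\le R$,
$$\mathbf P[R'=u]\prod_{j=0}^{r-1}\frac{R+j}{u+j}=\pi^{-r}\,\mathbf P[\mathrm{Bin}(R+r-1,\pi)=u+r-1].$$
This identity gives
$$1-\mathbf E\xi=(1-\pi)^R\le\frac{1-\pi}{\pi R},\qquad\mathbf E(\xi-1)^2\le\frac{2(1-\pi)}{\pi^2R},\qquad\mathbf E\Big(\frac R{R'}\Big)^4\le\pi^{-31}.\tag{A.1}$$
For the first, take $r=1$. For the second, take $r=2$ and use $u^{-2}\le2/(u(u+1))$ together with
$$\mathbf E\big(\pi R+1-\mathrm{Bin}(R+1,\pi)\big)^2=(1-\pi)(\pi R+1).$$
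For the third, take $r=31$ and use $(R+j)/(u+j)\ge(R/u)^{1/(1+j)}$ and $\sum_{j=1}^{31}1/j>4$.

Now condition on all $(X_j,Y_j)$. Let $y_1<y_2<\dots$ be the distinct values of the $Y_j$, and put $y_0:=-1$ and $N_l:=\#\{j:Y_j\ge y_l\}$. With $\Delta_i(t):=I_{[C_i>t]}(1/G_n(t)-1/G(t))$ we have
$$\hat Y_i-Y_i^*=(1+\alpha)\int_0^{Y_i}\Delta_i(t)\,dt-\alpha Y_i\Delta_i(Y_i).\tag{A.2}$$

Fix $i$ and $t\in[0,Y_i]$, and condition also on $C_i>t$. For $y_l\le Y_i$ put $t_l:=\min\{y_l,t\}$. For such $l\ge1$ put $\pi_l:=G(t_l)/G(t_{l-1})$ and
$$R_l:=\#\{j:Y_j\ge y_l,\ C_j>t_{l-1}\},\qquad R_l':=\#\{j:Y_j\ge y_l,\ C_j>t_l\}.$$
The Kaplan–Meier factors in $(t_{l-1},t_l]$ telescope to $R_l'/R_l$. So $U_l:=G(t_l)/G_n(t_l)$ satisfies $U_0=1$ and $U_l=U_{l-1}\pi_lR_l/R_l'$.

Given the censoring up to time $t_{l-1}$, we have $R_l'-1\sim\mathrm{Bin}(R_l-1,\pi_l)$. Moreover $R_l-1\sim\mathrm{Bin}(N_l-1,G(t_{l-1}))$. Thus (A.1) gives $\mathbf EU_l^4\le\gamma^{-31}$ and $\mathbf E(N_l/R_l)^4\le\gamma^{-31}$.

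Expand the square and use (A.1), $2U(1-U)\le1/2$ and the Cauchy–Schwarz inequality. This yields
$$\mathbf E(U_l-1)^2-\mathbf E(U_{l-1}-1)^2\le c(1-\pi_l)\,\mathbf E\frac{1+U_{l-1}^2}{R_l}\le c\,\frac{G(y_{l-1})-G(y_l)}{N_l}.$$
Summing over $l$ bounds $\mathbf E\Delta_i(t)^2$ uniformly in $t$. By (A.2),
$$\mathbf E|\hat Y_i-Y_i^*|^2\le c\sum_{l\ge1:\,y_l\le Y_i}\frac{G(y_{l-1})-G(y_l)}{N_l}.$$
In the sum over $i$, the index $l$ occurs exactly $N_l$ times. The result telescopes to at most $c$. □

## B Deterministic lemmata

We use two standard facts.

*Polynomial approximation.* Let $k>d/2$ be real, and let $|f|_{k,Q}$ be the top-order seminorm of $W_2^k(Q)$ on a cube $Q$ of side $h$. The Bramble–Hilbert lemma (Dupont and Scott 1980), Sobolev's embedding and scaling give a polynomial $P$ of degree less than $k$ with
$$\sup_Q|f-P|\le ch^{k-d/2}|f|_{k,Q}.\tag{B.1}$$

*Wavelets.* For each $r\in\mathbb N$ there is a compactly supported wavelet system $(\psi_I)$, with levels $|I|=0,1,\dots$, that has the following properties for all $p,k\le r$. See Theorem 1.64 of Triebel (2006), and note that $W_q^p\subset B_{q,q}^p$ for $q\ge2$. We keep only the wavelets whose support meets the cube.

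The $\psi_I$ are uniformly bounded. Level $j$ has at most $c2^{jd}$ members. Each support of level at least $j$ meets at most $c$ supports of level $j$. Every $g$ as in (A3) equals $\sum g_I\psi_I$ uniformly on the cube, and
$$\big\|(2^{|I|\beta}g_I)_I\big\|_{\ell_q}\le c,\qquad\Big\|\sum a_I\psi_I\Big\|_{W_2^k}^2\le c\sum2^{|I|(2k-d)}a_I^2.\tag{B.2}$$

The first lemma is the partition argument of Birman and Solomjak (1967).

**Lemma B.1** *Let $k>d/2$ be real and $|f|_{k,[0,1]^d}\le cJ(f)$ on $\mathcal H$. Then $D_J(\lambda)\le c\lambda^{-d/(2k)}$ for $\lambda\le1$.*

**Proof.** Let $\nu$ and $t\le1$ be given. Starting from the unit cube, split a dyadic cube $Q$ of side $h$ whenever $\nu(Q)h^{2k-d}>t$. At level $j$, at most $\min\{2^{jd},2^{-j(2k-d)}/t\}$ cubes are split. The final partition therefore has at most $ct^{-d/(2k)}$ cells.

By (B.1), piecewise polynomials on this partition approximate $f$ in $\mathcal L_2(\nu)$ with squared error at most $ct\sum_Q|f|_{k,Q}^2\le ctJ^2(f)$. Hence $\mathcal N_J(t)\le ct^{-d/(2k)}$. This is integrable at zero because $2k>d$. □

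The critical case $q=2k/p$ of the next lemma corresponds to the Gagliardo–Nirenberg inequality between $\mathcal L_\infty$ and $W_2^k$. Functionals of this kind are studied in Kislyakov and Kruglyak (2013). We give a direct proof.

**Lemma B.2** *Let $k>\max\{p,d/2\}$ be real, $s:=s(k,p,q)$ and $\lambda\le1$. For $g$ as in (A3) there is $f$ with $\|g-f\|_\infty^2+\lambda\|f\|_{W_2^k}^2\le c\lambda^{s/k}$.*

**Proof.** Put $\epsilon:=\lambda^{s/(2k)}$ and
$$\bar g_I:=\sup\big\{2^{(|I'|-|I|)\beta/2}|g_{I'}|:\ |I'|\ge|I|,\ \operatorname{supp}\psi_{I'}\cap\operatorname{supp}\psi_I\ne\emptyset\big\}.$$
Then $\|(2^{|I|\beta}\bar g_I)_I\|_{\ell_q}\le c$. This is immediate for $q=\infty$. For $q<\infty$, replace the supremum of the $q$-th powers by their sum and use the convergence of $\sum_i2^{-i\beta q/2}$.

Call $I$ *kept* if $\bar g_I>\epsilon$, and let $f:=\sum_{I\text{ kept}}g_I\psi_I$. Every kept index satisfies
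$$2^{|I|\beta}\le c/\epsilon.\tag{B.3}$$

Fix $x$, and let $j_0$ be the lowest level of a discarded wavelet whose support contains $x$. Every $I'$ with $|I'|\ge j_0$ and $x\in\operatorname{supp}\psi_{I'}$ satisfies $|g_{I'}|\le\epsilon2^{-(|I'|-j_0)\beta/2}$. Hence $\|g-f\|_\infty\le c\epsilon$.

By (B.2), it remains to show that
$$\sum_{I\text{ kept}}2^{|I|(2k-d)}g_I^2\le c\epsilon^{2-2k/s}.$$
For kept $I$ and $q<\infty$,
$$2^{|I|(2k-d)}g_I^2\le\epsilon^{2-q}\,2^{|I|(2k-pq)}\,(2^{|I|\beta}\bar g_I)^q.\tag{B.4}$$
If $2k>pq$, then (B.3) and (B.4) bound the sum by $c\epsilon^{2-(2k-d)/\beta}=c\epsilon^{2-2k/s}$.

If $2k\le pq$, then $s=p$. Hölder's inequality gives $\sum_{|I|=j}g_I^2\le c2^{j(d-2p)}$. So the levels with $2^{jp}\le c/\epsilon$ contribute at most $c\epsilon^{2-2k/p}$. For $q<\infty$, the remaining levels contribute at most $c\epsilon^{2-q-(2k-pq)/p}=c\epsilon^{2-2k/p}$ by (B.4). For $q=\infty$, they contain no kept index by (B.3). □

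**Lemma B.3** *Let $k\in\mathbb N$ and $2k>d$.*

*(a) Any signs on $\mathcal G_M$ are interpolated by a function $\phi$ that vanishes outside $(0,1/2)^d$ and satisfies $|\phi|\le1$ and $J_k(\phi)\le(8dkM)^k$.*

*(b) There is $c_5>0$, depending only on $d$, with the following property. Let $z+[-kh,kh]^d\subset[0,1]^d$ and $0<a\le L/4$. Let $m(z)=L/2+a$ and $m(z+jhe_1)=L/2$ for $0<|j|\le k$. If $h^{k-d/2}J_k(f)\le c_5a$, then $|Tf-m|\ge a/(4k)$ at one of the points $z+jhe_1$, $|j|\le k$.*

**Proof.** (a) Convolve the indicator of $[-1/4,1/4]$ with $k$ uniform densities on $[-1/(4k),1/(4k)]$. The result $\chi$ is supported in $[-1/2,1/2]$. It satisfies $\chi(0)=1$ and $|\chi^{(j)}|\le(4k)^j$ for $0\le j\le k$. Take
$$\phi(x):=\sum_{y\in\mathcal G_M}\sigma_y\prod_{i=1}^d\chi(2M(x_i-y_i)).$$
Each of its $d^k$ derivatives of order $k$ is bounded by $(8kM)^k$.

(b) Let $\Delta$ be the forward difference with step $he_1$. Put $z':=z-\lfloor k/2\rfloor he_1$ and $k_0:=\lfloor d/2\rfloor+1$. The function $u:=\Delta^{k-k_0}f$ is $h^{k-k_0}$ times an average of translates of $\partial_1^{k-k_0}f$. Apply (B.1) with order $k_0$ to $u$ on $z'+[0,k_0h]^d$. This gives
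$$|\Delta^kf(z')|=|\Delta^{k_0}u(z')|\le ch^{k-d/2}J_k(f),$$
where $c$ depends only on $d$. For small $c_5$ the right side is at most $a/2$.

On the other hand, $|\Delta^km(z')|=\binom k{\lfloor k/2\rfloor}a$. Hence $|\Delta^k(f-m)(z')|\ge2^ka/(2k+2)$. The absolute values of the coefficients of $\Delta^k$ sum to $2^k$, so $|f-m|\ge a/(4k)$ at one of the points. Now use (5.4). □

**Lemma B.4** *Let $\Phi$ be given by (3.1) and $\kappa_M$ by (6.5). For every $M$ there are $M^d$ points in $[0,1/2]^d$ that $J_\Phi$ fits at cost $c/\kappa_M$.*

**Proof.** Fix $R\in(0,R_M]$ with $\kappa(R)>0$. Put $\theta:=\pi R/(2R_M)\in(0,\pi/2]$ and
$$u(t):=\frac{\sin(\theta(2t-1))}{\sin\theta},\qquad W(x):=\prod_{i=1}^d\frac{\sin(\theta(2x_i-1))}{\theta(2x_i-1)}.$$
The map $u$ is an increasing bijection from $[0,1]$ onto $[-1,1]$. On the cube, $2^{-d}\le W\le1$. Take the $M^d$ points of the cube whose coordinates $u$ maps to negative zeros of the Chebyshev polynomial of degree $2M$.

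The Hermite–Fejér basis polynomials at the $2M$ Chebyshev zeros have degree at most $4M-1$. Each equals one at its own node and zero at the others. They are non-negative on $[-1,1]$ and sum to one. Their tensor products therefore give, for any signs, a polynomial $P$ with $|P|\le2^d$ on $[-1,1]^d$ such that
$$\phi(x):=W(x)\,P(u(x_1),\dots,u(x_d))$$
takes these signs at the chosen points. In particular $\|\phi\|_\infty\le2^d$.

The Fourier transform of $\phi$ is supported in $[-8M\theta,8M\theta]^d$, which lies in the ball of radius $R$. Hence
$$J_\Phi^2(\phi)\le\|\phi\|_{\mathcal L_2(\mathbb R^d)}^2/\kappa(R).$$
On the real line, $|u|\le\pi/(2\theta)$. Chebyshev's bound on the growth of polynomials, applied in each variable, gives $|\phi|\le2^d(\pi/\theta)^{d(4M-1)}|W|$ on $\mathbb R^d$. Since $\int W^2=(\pi/(2\theta))^d$, the cost is at most $c(2R_M/R)^{8dM}/\kappa(R)$.

If $R=R_M$, then $|u|\le1$ everywhere, and the cost is at most $c/\kappa(R_M)$. Choose $R$ so that (6.5) is attained within a factor of two. □

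For the last lemma we use the theorem of Kashin (1977) in the form of Garnaev and Gluskin (1984). It states that for $1\le N\le D$ there is a subspace $E\subset\mathbb R^D$ with $\dim E\le N$ and
$$\min_{y\in E}\|x-y\|_{\ell_\infty}\le c\sqrt{\frac{1+\ln(D/N)}N}\;\|x\|_{\ell_2}\qquad(x\in\mathbb R^D),\tag{B.5}$$
where $c$ is absolute. Applying it level by level is the usual way of bounding widths of Sobolev classes. We need subspaces that serve all $p$ and $q$ at once.

**Lemma B.5** *There are spaces $U_j\subset C([0,1]^d)$, $j\ge1$, with $\dim U_j\le2^{jd}$, such that for all $2\le q\le\infty$, all $p>d/q$ and all $g$ as in (A3),*
$$\min_{f\in U_j}\|g-f\|_\infty\le c2^{-jp}.$$

**Proof.** Fix $r$ and its wavelet system, and let $j\ge0$. For $i\ge1$, apply (B.5) to the coefficient space of level $j+i$ with $N=\lfloor2^{jd}/i^2\rfloor$. Take the zero space if $N=0$, and the whole space if $N$ exceeds its dimension. In every case we obtain a subspace $E_i$ with
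$$\min_{y\in E_i}\|x-y\|_{\ell_\infty}\le\eta_i\|x\|_{\ell_2},\qquad\eta_i:=c\,i^{3/2}2^{-jd/2}.$$
Split $x\ne0$ into the entries whose modulus exceeds $t:=\eta_i^{2/q}\|x\|_{\ell_q}$ and the rest. For $q<\infty$, the first part has Euclidean norm at most $t^{1-q/2}\|x\|_{\ell_q}^{q/2}=t/\eta_i$. For $q=\infty$ it vanishes. Thus
$$\min_{y\in E_i}\|x-y\|_{\ell_\infty}\le2\eta_i^{2/q}\|x\|_{\ell_q}.$$

Let $V_j^r$ be spanned by the wavelets of level at most $j$ and by the functions $\sum_{|I|=j+i}y_I\psi_I$ with $y\in E_i$, $i\ge1$. Its dimension is at most $c(r)2^{jd}$. For $p\le r$, (B.2) shows that the uniform distance of $g$ from $V_j^r$ is at most
$$c\sum_{i\ge1}i^{3/q}\,2^{-jd/q}\,2^{-(j+i)\beta}\le c2^{-jp}.$$

Choose integers $j_r\ge r$ with $c(r)2^{-j_rd}\le2^{-r}$, and put
$$U_j:=\sum_{r:\,j_r\le j}V^r_{j-j_r}.$$
Then $\dim U_j\le2^{jd}$. Given $p$, take $r=\lceil p\rceil$. The bound above proves the assertion for $j\ge j_r$. For the finitely many smaller $j$, it follows from $\|g\|_\infty\le c$. □

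## References

[1] Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

[2] DeVore, R., Kerkyacharian, G., Picard, D. and Temlyakov, V. (2006). Approximation methods for supervised learning. *Found. Comput. Math.* **6** 3–58.

[3] Dippon, J. and Winter, S. (2006). Smoothing spline regression estimates for randomly right censored data. Preprint 2006/006, Fachbereich Mathematik, Universität Stuttgart.

[4] Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34** 441–463.

[5] Fan, J. and Gijbels, I. (1994). Censored regression: local linear approximations and their applications. *J. Amer. Statist. Assoc.* **89** 560–570.

[6] Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* **21**.

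[7] Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64** 76–102.

[8] Garnaev, A. Yu. and Gluskin, E. D. (1984). On widths of the Euclidean ball. *Soviet Math. Dokl.* **30** 200–204.

[9] Gill, R. D. (1980). *Censoring and stochastic integrals.* Mathematisch Centrum, Amsterdam.

[10] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A distribution-free theory of nonparametric regression.* Springer, New York.

[11] Herrmann, O. (1971). On the approximation problem in nonrecursive digital filter design. *IEEE Trans. Circuit Theory* **18** 411–413.

[12] Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. arXiv:2105.06367.

[13] Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR-Izv.* **11** 317–333.

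[14] Kislyakov, S. and Kruglyak, N. (2013). *Extremal problems in interpolation theory, Whitney–Besicovitch coverings, and singular integrals.* Birkhäuser, Basel.

[15] Kohler, M., Krzyżak, A. and Schäfer, D. (2002). Application of structural risk minimization to multivariate smoothing spline regression estimates. *Bernoulli* **8** 475–489.

[16] Lin, H. and Reimherr, M. (2025). Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870.

[17] Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

[18] Page, S. and Grünewälder, S. (2019). Ivanov-regularised least-squares estimators over large RKHSs and their interpolation spaces. *J. Mach. Learn. Res.* **20**.

[19] Steinwart, I., Hush, D. and Scovel, C. (2009). Optimal rates for regularized least squares regression. *Proc. 22nd Conference on Learning Theory* 79–93.

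[20] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

[21] Triebel, H. (2006). *Theory of function spaces III.* Birkhäuser, Basel.

[22] Wang, W. and Jing, B.-Y. (2022). Gaussian process regression: optimality, robustness, and relationship with kernel ridge regression. arXiv:2104.09778.

[23] Zhang, H., Li, Y., Lu, W. and Lin, Q. (2023). On the optimality of misspecified kernel ridge regression. arXiv:2305.07241.
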